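# Support in Logarithmically Many Steps: Self-Correction in Uniform Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion language models edit many tokens at once, and edits that are each correct can be jointly wrong. Uniform diffusion is believed to recover from such conflicts because it can revise tokens. We prove this for every language described by a mixing finite automaton. From any starting string, the unmodified parallel sampler reaches an exactly valid sequence of length $H$ in $O(\log H)$ low-noise steps. The frequencies within the language are arbitrary, and the learned edit probabilities may be wrong by any constant factor. The logarithm is optimal. On the same class, this sampler can need $\Omega(\sqrt H)$ steps to match frequencies, and the standard masked sampler can need $\Omega(H)$ steps to be valid, even with exact kernels. Counted in denoising steps, support can therefore precede frequency by an exponential margin. The proof shows that conflicting edits lower a rank attached to the automaton's min-plus matrices, which cannot happen often.

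## 1 Introduction

Diffusion language models (DLMs) promise to generate a sequence in far fewer network evaluations than it has tokens [3]. Within one step, however, tokens are drawn independently. Feng et al. [8] showed that this can erase the speed-up: on a hidden Markov language, masked diffusion needs linearly many steps before whole sequences are valid.

**Central question.** Müller et al. [14] proposed that DLMs acquire the support $D=\operatorname{supp}(p_{\rm data})$ before the frequencies within it. They showed that, at small noise, coarse uniform-diffusion scores identify the single-token edits that reduce the Hamming distance $d(x,D)$. Their projection samplers apply these edits one at a time. We ask what the same information achieves in the parallel sampler.

> Do coarse scores and a few parallel steps already produce a fully valid sequence?

The difficulty is that improving edits may point toward different valid strings. Consider runs of $a$, $b$ or $c$ separated by a long delimiter, and start from $abcabc\cdots$. The three constant strings are equally near, and an edit toward one is an edit away from another. The conflict acts at all distances, so a smaller constant step size does not remove it.

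**Self-correction of uniform diffusion.** We show that such conflicts cannot persist. Suppose that each step lowers the noise by a small constant fraction $\theta$, and that edit probabilities are accurate within a factor $C$. Schematically, after $t$ steps,

$$
\mathbb E\,d(\text{current},D)\;\lesssim\; e^{-\theta t/8C}\,d(\text{start},D)+\text{recent residual error}. \tag{$\star$}
$$

This has two consequences.

1. **Support comes exponentially before frequency.** Validity takes $\Theta(\log H)$ steps in the worst case. Small total variation can take $\Omega(\sqrt H)$.
2. **The mechanisms trade places under parallel updates.** For a single edit, masking is the sharper projector [14]. For whole sequences, its standard sampler can need $\Omega(H)$ steps.

**Contributions.** First, Theorem 2.1 proves $(\star)$ for all mixing finite-state languages, with constants independent of the length. Second, Corollaries 2.2 and 2.3 deduce exact validity for coarse models, including models of constant context size. Third, Section 3 gives the lower bounds.

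**Relation to prior work.** Dmitriev, Huang and Wei [6] and Chen and Wang [4] bound the number of uniform-diffusion steps by the dual total correlation, up to logarithms. That quantity is typically linear in $H$, already for Markov chains. Chen and Wang also prove a polynomial separation from masking, caused by critical windows and not by revision. Jiang, Haghtalab and Chen [11] show that revision helps purpose-built denoisers, whereas ours approximate the true reverse kernel. Constrained decoding [5] ensures validity when the automaton is supplied, which our sampler does not need. Alieva et al. [1] prove support recovery under relative score error for Gaussian diffusion on manifolds.

Parallel random repair has been analyzed for locally fixable constraints [7, 13]. Here repairs can interact over unbounded distances. Our proof uses the classical projective finiteness of primitive min-plus semigroups [9] and the standard notion of rank from automata theory. It is guided by the Imry–Ma principle [10] that local randomness destroys long-range order in one dimension.

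## 2 Self-Correction of the Parallel Reverse Process

### 2.1 Recap of Uniform and Masking Diffusions

**General setup.** Strings lie in $[K]^H$. A schedule is a sequence $1=\sigma_T>\dots>\sigma_0=0$. At level $\sigma_t$, each token is independently replaced with probability $\sigma_t$, by a uniform token or by a mask. Let $q^h_{t-1|t}(\cdot\mid x)$ be the marginal at position $h$ of the exact reverse kernel, and $p^h_{t-1|t}$ its learned version.

The *ancestral sampler* starts from pure noise $X_T$ and draws each $X_{t-1}^h$ independently from $p^h_{t-1|t}(\cdot\mid X_t)$. As in [14], we measure accuracy multiplicatively. A model is *$C$-coarse* if

$$
C^{-1}\le \frac{p^h_{t-1|t}(y\mid x)}{q^h_{t-1|t}(y\mid x)}\le C\qquad\text{for all }x,\ h,\ y\ne x^h .
$$

**Mixing finite-state languages.** A *trellis* has layers of vertices $S_0,\dots,S_H$ and token-labelled edges between consecutive layers. Every vertex lies on a path from $S_0$ to $S_H$. Its language consists of the strings spelled by such paths.

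We call $D$ *$(n,J)$-mixing* if, after some permutation of positions, it is the language of a trellis in which

- every layer has at most $n$ vertices, and
- every vertex of $S_h$ has a path to every vertex of $S_{h+J}$.

Examples with $n,J$ independent of $H$ include the support of any hidden Markov model with a primitive transition matrix, the random-walk language of [14], parity, and brackets of bounded depth. Permuting positions adds palindromes, copies $ww$, and correct binary additions. The condition concerns only the support, and correlations under $p_{\rm data}$ need not decay.

### 2.2 Main Result: Contraction Toward the Support

A *parallel step* is a Markov kernel that, given $x$, edits positions independently. Write $r_x(h,y)$ for the probability that $x^h$ becomes $y\ne x^h$. For a step size $\theta>0$ and tolerance $C\ge1$, its *defect* is

$$
\xi(x)=\min_\mu\Big\{\mathbb E_{Z\sim\mu}\,d(x,Z)-d(x,D)+\sum_{h,\;y\ne x^h}\operatorname{dist}\Big(\frac{r_x(h,y)}{\theta},\Big[\frac{\mu^h(y)}{C},\,C\mu^h(y)\Big]\Big)\Big\}.
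$$

Here $\mu$ ranges over distributions on $D$, with marginals $\mu^h$. The defect vanishes when the step follows some distribution on the nearest valid strings, up to a factor $C$. That distribution may change arbitrarily with the state and the time.

**Theorem 2.1 (Self-correction).** *For all $n,J,C$ there are $\theta_0>0$ and $B<\infty$ with the following property. Let $D$ be $(n,J)$-mixing and $0<\theta\le\theta_0$. Let $Y_0,Y_1,\dots$ start from any string and evolve by parallel steps with defects $\xi_0,\xi_1,\dots$. Then*

$$
\mathbb E\,d(Y_t,D)\le B\,e^{-\theta t/8C}\,d(Y_0,D)+B\theta\sum_{s<t}e^{-\theta(t-s)/8C}\,\mathbb E\,\xi_s(Y_s).
$$

Errors beyond the factor $C$ are thus allowed. They count only on average along the trajectory, and they are forgotten geometrically.

The proof, in Appendix A, assigns to each interval a *rank*: the number of different messages it can pass in the dynamic program for $d(x,D)$. Apart from few exceptions, an edit toward a nearest valid string either lowers the rank of its neighborhood or saves one unit of cost under every boundary condition. Edits of the second kind in disjoint neighborhoods never conflict. Edits of the first kind are rare at some scale, because ranks are bounded.

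### 2.3 Implication: Valid Sequences from Coarse Models

A schedule has a *geometric tail* of length $L$ if $\sigma_t=\sigma_*(1-\theta)^{L-t}$ for $1\le t\le L$, where $\sigma_*\le 1/2$. Nothing is assumed about the steps before the tail, and one such step is enough.

**Corollary 2.2 (Validity in logarithmically many steps).** *Let $D$ be $(n,J)$-mixing. Run the uniform ancestral sampler with a geometric tail, $\theta\le\theta_0$, and a model that is $C$-coarse on the tail. Assume one of the following.*

*(a) The frequencies are arbitrary and $\sigma_*\le\min_{z\in D}p_{\rm data}(z)$.*

*(b) $|\log p_{\rm data}(z)-\log p_{\rm data}(z')|\le\Lambda\,d(z,z')$ for all $z,z'\in D$.*

*Then*

$$
\mathbb P[X_0\notin D]\le B'H\,e^{-c'\theta L}.
$$

*The constants $B',c'>0$ depend only on $n,J,C$, and in case (b) also on $K,\Lambda$.*

With $\theta=\theta_0$, failure probability $\varepsilon$ therefore takes $O(\log(H/\varepsilon))$ steps. Case (a) is the small-noise regime of [14]. Case (b) allows an ordinary schedule that decays from $\sigma_*=1/2$. It includes fixed-order Markov chains with mixing support whose nonzero conditional probabilities are bounded below.

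For locally defined languages, the model need not see the whole string. Suppose that $D$ consists of the strings whose adjacent pairs are all allowed, and that any token can follow any token exactly $J$ positions later. A *context-$R$ model* cuts the string at each step into blocks of length $R$, with a fresh uniform offset and shorter blocks at the ends. In each block it applies a kernel that is $C$-coarse for some distribution on the allowed words of that length. We assume that these distributions give each allowed word probability at least $\gamma$.

**Corollary 2.3 (Constant context suffices).** *There is $R=R(K,J,C)$ such that the bound of Corollary 2.2 holds for every context-$R$ model and every geometric tail with $\theta\le\theta_0$. The constants depend only on $K,J,C,\gamma$.*

If every allowed word of length at most $R$ has frequency at least $2\gamma$ in the data, counting words in $O(\gamma^{-1}R\log K)$ independent windows gives such a model with high probability. Neither its context size nor its training data then grows with $H$.

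## 3 Lower Bounds

### 3.1 Frequency comes exponentially later

Take tokens $\pm1$ and $H$ divisible by $4$. Let $p_{\rm data}$ consist of $H/2$ independent pairs. Half are *hard*, with law $(1+z^1z^2)/4$. Half are *soft*, with law $(1+z^1z^2/2)/4$. The support is $(2,2)$-mixing, and Corollary 2.2(b) applies with $\Lambda=\log3$.

**Proposition 3.1.** *For this distribution, exact kernels, and any schedule with $T$ steps:*

*(a) the uniform ancestral sampler is valid with probability at most $\exp(-H2^{-T-3})$;*

*(b) its output has total variation distance at least $1-2\exp(-H/(1152\,T^2))$ from $p_{\rm data}$;*

*(c) the masked ancestral sampler is valid with probability at most $\exp(-H/(8T))$.*

Part (a) shows that the logarithm is necessary. For $\log H\ll T\ll\sqrt H$, a geometric tail gives validity with probability tending to one, while the total variation distance also tends to one. Part (c) is an elementary instance of the phenomenon in [8].

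### 3.2 Comparing uniform and masked projectors

A masked sampler that knew the pairs could avoid revealing partners together. The uniform sampler of Corollary 2.2 needs no such knowledge, and a masked model cannot supply it quickly.

Match the positions uniformly at random, with $H$ even, and prescribe an independent uniform sign for the product of each pair. Let $p_{\rm data}$ be uniform on the resulting $(2,2)$-mixing language. A *masked query* is a partially masked string. The answer is the list of exact conditional marginals if the string has a valid completion, and a fixed symbol $\bot$ otherwise.

**Proposition 3.2.** *For large $H$, any algorithm making $T\le\frac1{10}\sqrt{H/\log H}$ masked queries outputs a valid string with probability at most $(T+1)/H$.*

This covers adaptive orders and remasking. The argument is in the style of the hidden-partition bounds of [2, 12].

## 4 Limitations and Future Directions

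Our separation concerns denoising steps and required accuracy. We do not prove that gradient training produces a coarse model, and Proposition 3.1(b) concerns the ancestral sampler only. The proof gives a step size $\theta_0$ that is doubly exponentially small in $n$, so it does not prescribe a practical schedule.

Both assumptions on the language are used to bound the rank. Non-mixing automata and brackets of unbounded depth remain open.

## Appendix A: Deferred Proofs for Section 2

### A.1 Ranks and safe edits

Order the positions as in the trellis, and fix a string $x$. For an interval $I$ of positions, let $M_I(x)[s,s']$ be the least number of mismatches with $x$ along a path across $I$ from $s$ to $s'$. These matrices compose by min-plus multiplication, and $d(x,D)$ is the smallest entry of $M_{[H]}(x)$. They act on integer vectors by

$$
(vM)(s')=\min_s\big(v(s)+M[s,s']\big).
$$

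This action preserves pointwise minima and commutes with adding constants. A *class* is a vector up to an additive constant. The *rank* $\rho_I(x)$ is the number of classes in the image of $M_I(x)$. We use two facts.

- If $I\subseteq I'$, then $\rho_{I'}\le\rho_I$, because $M_{I'}$ factors through $M_I$.
- If $|I|\ge J$, then $M_I$ has finite entries, its rows lie in its image, and $\rho_I\le N:=(J+1)^n$. Indeed, every final vertex is reachable from the cheapest vertex $J$ layers earlier, so the entries of $vM_I$ differ by at most $J$.

Split an interval $P$ into consecutive cells $I_1,\dots,I_b$, each of length at least $J$. Call $I_i$ *stable* if $1<i<b$ and $\rho_{I_{i-1}}(x)=\rho_{I_{i+1}}(x)=\rho_P(x)$. Its *triple* is $G=I_{i-1}\cup I_i\cup I_{i+1}$. An edit $e$ in a stable cell, with result $x^e$, is

- *lowering* if $\rho_G(x^e)<\rho_P(x)$;
- *safe* if $M_G(x^e)=M_G(x)-1$;
- *neutral* otherwise.

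An edit at position $h$ is *toward $z$* if it replaces $x^h$ by $z^h\ne x^h$.

**Lemma A.1.** *Let $z\in D$ have $c$ mismatches with $x$ on $P$, and let $u_P$ be the smallest entry of $M_P(x)$. At most $2n(c-u_P+J)$ cells of $P$ contain a neutral edit toward $z$.*

*Proof.* Fix a path spelling $z$. Let $s_i$ be its vertex after the first $i$ cells of $P$, and $c_i$ its number of mismatches on those cells. Define integer vectors

$$
y_i=c_i+M_{I_{i+1}\cup\dots\cup I_b}(x)[s_i,\cdot\,],\qquad 0\le i<b .
$$

Following the path through one more cell is one option in the minimum, so $y_{i-1}\le y_i$. Also $y_0\ge u_P$, and $y_{b-1}\le c+J$ by mixing. The sequence therefore changes at most $n(c-u_P+J)$ times, and $y_{i-2}\ne y_i$ for at most twice that many indices. It remains to show that if $I_i$ is stable and $y_{i-2}=y_i$, then every non-lowering edit $e$ toward $z$ in $I_i$ is safe.

Let $W^-$ and $W^+$ be the images of $M_{I_{i-1}}(x)$ and $M_{I_{i+1}}(x)$. Both are closed under minima and have $\rho_P(x)$ classes. Let $\Phi,\Phi':W^-\to W^+$ be the actions of $I_i\cup I_{i+1}$ at $x$ and at $x^e$. Let $\Psi$ be the action of the part of $P$ after $I_{i+1}$.

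The image of $M_P(x)$ lies in $\Psi\Phi(W^-)$. Counting classes shows that $\Phi$ is a bijection and $\Psi$ is injective on $W^+$. Since $e$ is not lowering, $\Phi'$ is a bijection too. The inverse of $\Phi$ preserves minima, and hence order. Thus

$$
g(v)=\Phi^{-1}(\Phi'v+1)
$$

is an order-preserving bijection of $W^-$ that commutes with constants. One edit lowers a matrix entry by at most one, so $g(v)\ge v$.

We now find a fixed point. Put

$$
w^-=c_{i-2}+M_{I_{i-1}}(x)[s_{i-2},\cdot\,]\in W^-,\qquad w^+=c_i+M_{I_{i+1}}(x)[s_i,\cdot\,]\in W^+ .
$$

Then $\Psi\Phi w^-=y_{i-2}=y_i=\Psi w^+$, so $\Phi w^-=w^+$. The edit removes a mismatch of the path between $s_{i-2}$ and $s_i$, so $\Phi'w^-\le w^+-1$. Hence $g(w^-)\le w^-$, and equality follows.

Any $v\in W^-$ satisfies $v\le w^-+a$ for some integer $a$. Its orbit under $g$ is nondecreasing and bounded by $w^-+a$, so it is eventually constant. Injectivity gives $g(v)=v$. Therefore $\Phi'=\Phi-1$ on $W^-$. Applying this to the rows of $M_{I_{i-1}}(x)$ shows that $e$ is safe. ∎

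### A.2 Proof of Theorem 2.1

Set

$$
\delta=\frac1{5000JC^3},\qquad \ell=\lceil N/\delta\rceil,\qquad b=\lceil nJN/\delta^2\rceil,\qquad \eta=\frac{\delta^2}{nJb^\ell},\qquad \theta_0=\frac{\delta}{b^\ell}.
$$

Let $k$ be the largest multiple of $b^\ell$ with $k\theta\le\delta$. Then $k\ge b^\ell$ and $k\theta\ge\delta/2$. Write $d_t=d(Y_t,D)$ and $\Xi=\theta\sum_{t<k}\mathbb E\,\xi_t(Y_t)$. The main task is to prove

$$
\mathbb E\,d_k\le\Big(1-\frac\delta{8C}\Big)d_0+\Big(\frac2\eta+2C\Big)\Xi. \tag{1}
$$

**Step 1: Reductions.** Let $F_t$ count the edits in the first $t$ steps, and put $F=F_k$. By the definition of the defect,

$$
\frac{\theta d_t}{C}-\theta\xi_t\le\sum_{h,y}r_{Y_t}(h,y)\le C\theta(d_t+\xi_t). \tag{2}
$$

Since $|d_t-d_0|\le F_t$ and $C\delta\le1/2$, summing the upper bound gives

$$
\mathbb E F_t\le2C\delta d_0+2C\theta\sum_{s<t}\mathbb E\,\xi_s\qquad(t\le k). \tag{3}
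$$

This proves (1) if $\Xi\ge\eta d_0$. Assume from now on that $\Xi<\eta d_0$. Then (2) and (3) give

$$
\Big(\frac\delta{4C}-\delta^2\Big)d_0\le\mathbb EF\le4C\delta d_0. \tag{4}
$$

We may also assume that $2Jb^\ell$ divides $d_0$. To see this, merge $S_0$ into one vertex and $S_H$ into one vertex, then concatenate $2Jb^\ell$ copies of the trellis. The result is still $(n,J)$-mixing. Run an independent copy of the chain on each part. Distances add and defects are subadditive, so (1) for the long chain implies (1) for the original.

**Step 2: Cells.** Fix a nearest valid string $z_*$ to $Y_0$. Cut $[H]$ into *level-0 cells*, each an interval containing exactly $2J$ mismatches between $Y_0$ and $z_*$. For $j<\ell$, group the level-$j$ cells into consecutive sets of $b$ to form their *parents* at level $j+1$. For a union $U$ of level-0 cells, let $w(U)$ be $2J$ times their number. Thus $w([H])=d_0$.

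For $z\in D$, put $\operatorname{sl}_t(z)=d(Y_t,z)-d_t$. We claim that

$$
\#\{h\in U:z^h\ne Y_t^h\}\le2w(U)+F_t+\operatorname{sl}_t(z). \tag{5}
$$

In each level-0 cell of $U$, reroute the path of $z$ onto that of $z_*$ during the first $J$ positions, and back during the last $J$. The new valid string has at most $2w(U)+F_t$ mismatches on $U$ and is unchanged elsewhere. Its distance from $Y_t$ is at least $d_t$, which gives (5).

Let $U_t$ be random unions of cells, each independent of step $t$ given the past. Average (5) over the minimizing $\mu$ in the defect. The expected number of edits of step $t$ in $U_t$ is then at most $C\theta\,\mathbb E[2w(U_t)+F_t+\xi_t]$. By (4),

$$
\sum_{t<k}\mathbb E\,\#\{\text{edits of step }t\text{ in }U_t\}\le2C\theta\sum_{t<k}\mathbb E\,w(U_t)+5C^2\delta^2d_0. \tag{6}
$$

**Step 3: Choice of scale.** Let $\bar\rho_j(x)\in[1,N]$ be the average rank of a level-$j$ cell. It is nonincreasing in $j$. By telescoping, some deterministic $j<\ell$ satisfies

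$$
\frac1k\sum_{t<k}\mathbb E\big[\bar\rho_j(Y_t)-\bar\rho_{j+1}(Y_t)\big]\le\frac N\ell\le\delta. \tag{7}
$$

From now on, "cell" means a cell of this level. There are $\nu=d_0/(2Jb^{j+1})$ parents. Classify the edits of step $t$ as in Section A.1, with $x=Y_t$ and $P$ the parent. Divide the $k$ steps into $b^j$ consecutive *rounds* of equal length.

**Step 4: Few edits are bad.** We count five kinds of bad edit.

*(i) Edits in unstable cells.* The fraction of cells whose rank exceeds that of their parent is at most $\bar\rho_j-\bar\rho_{j+1}$. An unstable cell is adjacent to one of these, or is first or last in its parent. By (7), the expected unstable fraction is at most $2\delta+2/b\le4\delta$ on average over time. By (6), these edits number at most $13C^2\delta^2d_0$ in expectation.

*(ii) Neutral edits.* Joining optimal paths across the parents gives $d_t\le\sum_P(u_P+J)$. By Lemma A.1, the neutral edits toward a given $z$ therefore lie in at most $2n(\operatorname{sl}_t(z)+2J\nu)$ cells. By (5), their number is at most

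$$
8nJd_0/b+F_t+9nJb^\ell\operatorname{sl}_t(z).
$$

Averaging over $\mu$ and summing over steps bounds the expected number of neutral edits by

$$
8C\delta nJd_0/b+C\delta\,\mathbb EF+9CnJb^\ell\,\Xi\le21C^2\delta^2d_0 .
$$

*(iii) Edits with another edit of the same round at most two cells away.* Order edits by step and then by position. Call an edit *late* if such a neighbor precedes it. The other edits of a round are pairwise at least three cells apart, so each late edit neighbors at most two of them. Kind (iii) thus has at most three times as many members as there are late edits.

Let $A_t'$ be a conditionally independent copy of the set of edits at step $t$. Let $U_t$ be the union of the cells at most two away from an edit in $A'_t$ or in an earlier step of the round. Positions are edited independently, so the expected number of late edits is at most the left side of (6). Moreover,

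$$
\sum_{t<k}\mathbb E\,w(U_t)\le10Jb^j\cdot\frac{k}{b^j}\,\mathbb EF=10Jk\,\mathbb EF .
$$

Kind (iii) contributes at most $3\cdot85\,JC^2\delta^2d_0$.

*(iv) Edits sharing their step and parent with another edit.* Argue in the same way, with $U_t$ the union of the parents met by $A_t'$. Now $\sum_t\mathbb E\,w(U_t)\le2Jb^{j+1}\mathbb EF\le2Jk\,\mathbb EF$. The contribution is at most $21JC^2\delta^2d_0$.

*(v) Lowering edits not of kind (iii) or (iv).* Such an edit leaves its triple with rank below the parent's current rank. No other edit touches that triple during the round. The parent's rank is therefore strictly smaller at all later steps of the round, whatever happens elsewhere in the parent.

Within one parent and one round, these edits occur at distinct steps with strictly decreasing parent ranks. There are at most $N$ of them. The total is at most $Nb^j\nu\le\delta^2d_0$.

Together, the five kinds contribute at most $311JC^2\delta^2d_0$ in expectation.

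**Step 5: Contraction.** All remaining edits are safe, and within one step their triples are disjoint. Applying them together lowers every finite entry of $M_{[H]}$ by exactly their number. Each bad edit then raises the distance by at most one. Using (4),

$$
\mathbb E\,d_k\le d_0-\mathbb EF+622JC^2\delta^2d_0\le\Big(1-\frac\delta{4C}+623JC^2\delta^2\Big)d_0\le\Big(1-\frac\delta{8C}\Big)d_0 .
$$

This proves (1). Apply (1) conditionally to successive groups of $k$ steps, and (3) to the last incomplete group. Since $1-\delta/8C\le e^{-k\theta/8C}$ and $k\theta\le\delta$, the theorem follows with $B=4(2/\eta+2C)$. ∎

### A.3 Proof of Corollary 2.2

Put $\kappa=1/(32CB)$. We first record a consequence of the theorem.

**Lemma A.2.** *If $\mathbb E\,\xi_s\le\kappa\,\mathbb E\,d_s+\Delta e^{-a\theta s}$ for all $s$, where $0<a\le1/(16C)$, then $\mathbb E\,d_t\le Ae^{-a\theta t}$ with $A=2BH+32CB\Delta$.*

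*Proof.* We have $\theta\sum_{s<t}e^{-\theta(t-s)/8C}e^{-a\theta s}\le16Ce^{-a\theta t}$. By induction and Theorem 2.1,

$$
\mathbb E\,d_t\le\big(BH+16CB(\kappa A+\Delta)\big)e^{-a\theta t}=Ae^{-a\theta t}.\qquad∎
$$

Consider a step from $\sigma\le1/2$ to $\sigma'=(1-\theta)\sigma$. Let $\pi$ be the posterior of the clean string given $x$. Write $Q_\sigma(v,y)=(1-\sigma)\mathbf 1\{v=y\}+\sigma/K$ and $\beta=\theta\sigma/(1-\sigma')$. For $y\ne x^h$, Bayes' rule gives

$$
q^h(y\mid x)=\frac\beta K\sum_v\pi^h(v)\frac{Q_{\sigma'}(v,y)}{Q_\sigma(v,x^h)}.
$$

The indicator part of $Q_{\sigma'}$ contributes $\theta\pi^h(y)$. The rest contributes at most $\beta/K$. Hence

$$
\pi^h(y)\le q^h(y\mid x)/\theta\le\pi^h(y)+2\sigma/K. \tag{8}
$$

Write $d=d(x,D)$ and $S=\mathbb E_\pi\,d(x,Z)-d$. Taking $\mu=\pi$ bounds the defect by $S+2CH\sigma$. To estimate $S$, note that $\pi(z)\propto p_{\rm data}(z)\lambda^{d(x,z)}$, where $\lambda=\sigma/(K(1-\sigma)+\sigma)\le\sigma$.

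*Case (a).* The strings that are not nearest have posterior mass at most $\sigma/\min_Dp_{\rm data}$. So $S\le H\sigma/\sigma_*$.

*Case (b).* If $d(x,z)=r>(1+\kappa)d$, comparison with a nearest string gives

$$
\pi(z)\le e^{2\Lambda r}\sigma^{r-d}\le e^{2\Lambda r}\sigma^{\kappa r/2}.
$$

At most $(eHK/r)^r$ strings lie at distance $r$. Their posterior mass is thus at most $(r_0/2r)^r$, where $r_0=2e^{1+2\Lambda}HK\sigma^{\kappa/2}$. It follows that

$$
S\le\kappa d+r_0+\sum_{r>r_0}r\,(r_0/2r)^r\le\kappa d+2r_0 .
$$

After $s$ steps of the tail, $\sigma\le\sigma_*e^{-\theta s}$. In both cases Lemma A.2 applies with $\Delta=O(H)$ and a constant $a>0$. At the state $X_1$, both $\mathbb E\,d$ and $\mathbb E\,S$ are therefore $O(He^{-a\theta L})$.

The last step has $q^h=\pi^h$, so it makes at most $C(d+S)$ edits in expectation. Markov's inequality completes the proof. ∎

### A.4 Proof of Corollary 2.3

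The language is $(K,J)$-mixing. Fix $x$ and an offset, write $d=d(x,D)$, and take $R\ge J$. We construct a distribution $\mu$ on $D$ in three stages.

1. Let $\tilde Z$ be a concatenation of independent samples from the block posteriors.
2. Replace each block of $\tilde Z$ that is not a nearest allowed word to the corresponding block of $x$ by one that is. Call the result $Z^\circ$. Then $d(x,Z^\circ)\le d$, and $\mathbb E\,d(\tilde Z,Z^\circ)\le H\sigma/\gamma$ as in case (a).
3. Let $V$ count the forbidden pairs of $Z^\circ$ at block boundaries. Repair each by rewriting at most $J$ tokens to its right. This gives $Z\in D$, whose law is $\mu$.

The marginals of $Z$ and $\tilde Z$ differ by at most $2\,\mathbb E\,d(Z,\tilde Z)$ in total. Applying (8) in each block gives

$$
\xi(x)\le3CJ\,\mathbb EV+4CH\sigma/\gamma .
$$

Suppose that $x$ has no forbidden pair among the $2J$ positions around a boundary. We claim that $Z^\circ$ agrees with $x$ at the two positions next to it. By symmetry, consider the left block. If its length is at most $J$, then $x$ is already allowed there. Otherwise, suppose that its last token differs from that of $x$. If the block agrees with $x$ somewhere among its last $J$ positions, copying $x$ from there gives a closer allowed word. If it agrees nowhere among them, rerouting those positions to end in the token of $x$ does the same. This proves the claim.

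The string $x$ has at most $2d$ forbidden pairs. Averaging over the offset gives $\mathbb EV\le4Jd/R$. For $R\ge12CJ^2/\kappa$, the average defect is at most $\kappa d+4CH\sigma/\gamma$.

Apply Theorem 2.1 conditionally on all offsets, and then average. Each offset is independent of the state to which it is applied, so the proof of Lemma A.2 goes through. The last step makes at most $C(d+H\sigma_1/\gamma)$ edits in expectation, and we conclude as before. ∎

## Appendix B: Deferred Proofs for Section 3

### B.1 Proof of Proposition 3.1

Under the uniform sampler, the pairs evolve independently. Consider one with law $(1+\varrho z^1z^2)/4$, and one step. Put

$$
c=\varrho(1-\sigma_t)^2,\qquad c'=\varrho(1-\sigma_{t-1})^2,\qquad g=\frac{1-\sigma_t}{1-\sigma_{t-1}},
$$

so that $c=g^2c'$. Given the current pair $x$, the exact reverse law of $y$ is proportional to

$$
(1+c'y^1y^2)(1+gx^1y^1)(1+gx^2y^2).
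$$

Write $s=x^1x^2$. Then $\mathbb E[x^iy^i\mid x]=g(1+c's)/(1+cs)$. The sampler draws the two tokens independently, so the new product $s'$ satisfies

$$
\mathbb E[s'\mid s]=s\,\frac{g^2(1+c's)^2}{(1+cs)^2}=\frac{c'+g^2s}{1+cs}-\frac{c'(1-g^2)^2}{(1+cs)^2}. \tag{9}
$$

*(a)* By (9), a hard pair with $s=-1$ stays invalid with probability at least $1/2$. It starts invalid with probability $1/2$. All hard pairs therefore end valid with probability at most $(1-2^{-T-1})^{H/4}$.

*(b)* Let $\varrho=1/2$. On $s\in\{\pm1\}$, the first term on the right of (9) equals

$$
c'+\frac{g^2(1-c'^2)}{1-c^2}\,(s-c).
$$

Define the deficits $f=c-\mathbb Es$ and $f'=c'-\mathbb Es'$, and let $\omega(c)=c/(1-c^2)$. Since $1+cs\le3/2$, equation (9) gives

$$
\omega(c')f'\ge\omega(c)f+\tfrac49(c'-c)^2 .
$$

The $T$ increments of $c$ sum to $1/2$, and $\omega(1/2)=2/3$. By Cauchy–Schwarz, the final deficit is at least $1/(6T)$.

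Now test whether the average product over the $H/4$ soft pairs exceeds $1/2-1/(12T)$. By Hoeffding's inequality, the test errs with probability at most $\exp(-H/(1152T^2))$ under each of the two laws.

*(c)* Each position is independently revealed at step $t$ with probability $\sigma_t-\sigma_{t-1}$. Partners are revealed together with probability $\sum_t(\sigma_t-\sigma_{t-1})^2\ge1/T$, and then disagree with probability $1/2$. Revealed tokens never change, so validity has probability at most $(1-1/(2T))^{H/4}$. ∎

### B.2 Proof of Proposition 3.2

Let $k=4\lceil\sqrt{H\log H}\,\rceil$. We simulate the oracle while maintaining a set of *exposed* pairs, together with their signs. Call a query *large* if it assigns tokens to at least $k$ unexposed positions. The simulation answers $\bot$ to a large query. For any other query, it exposes the pairs of all assigned positions and answers truthfully.

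The answers depend only on exposed pairs. Given the history of the simulation, the remaining matching and signs are therefore uniform.

Fix $k$ unexposed assigned positions of a large query. Inspect the partners of $k/4$ of them in turn, always choosing a position not yet seen. Each time, at least $k/2$ other positions of the set remain. A violated pair is thus found with conditional probability at least $k/(4H)$. The query has a valid completion with probability at most $e^{-k^2/(16H)}\le1/H$.

The simulation therefore differs from the true oracle with probability at most $T/H$. It exposes at most $2kT\le H-k$ positions for large $H$. The algorithm's output is then itself a large query, and is valid with probability at most $1/H$. ∎
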